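\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\kstar}{k^*}
\newcommand{\Ps}{P_s}
\newcommand{\Vf}{V_{\mathrm{full}}}
\newcommand{\Vs}{V_{\mathrm{seed}}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Coordinating Locally Private Silos Without Changing Their Channels:\\
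Crowd Simulation, Optimal Risk, and a Continuous Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ silos each publish an $\eps$-locally private report about one
person, drawn uniformly from a population of $n$ whose records the adversary
knows. Liu and Li showed that independent randomized responses on random
records identify the person once $k$ is of order $\log n/\eps^2$, and
concluded that the silos must coordinate. We determine how much coordination
can achieve when alphabets are finite and each silo must keep its prescribed
output distribution exactly.

We prove that, as $\eps\to0$, every $\eps$-locally private channel can be
simulated exactly from an unordered crowd of $(8/\pi-o(1))/\eps^2$ records,
one true and the rest random decoys. Consequently \emph{any number} of silos,
with arbitrary data and channels, can hold the identification probability to
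$(\pi/8+o(1))\eps^2$ in a large population. They need a shared secret seed
and no communication. On random binary records with $k\gg\log n$ randomized
responses, no protocol does better, even with unlimited communication.

For i.i.d.\ records, a common channel, and $k$ subexponential in $n$, we also
find the exact limit of the optimal identification probability at every ratio
$k/\ln n$, with and without communication. Coordination leaves the threshold
at $\kstar=\ln n/I_1$, where $I_1$ is the information in one report. It does
change the nature of the transition: the jump from $0$ to $1$ becomes a
continuous rise of linear order.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A patient has records at $k$ hospitals, and each hospital releases a noisy
report about her under $\eps$-local differential privacy (LDP). An observer
who holds the records of all $n$ patients collects the reports and tries to
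name her. Liu and Li~\cite{liuli} analyze this game for random binary records
and randomized response (RR). If the hospitals draw their noise
independently, the observer succeeds with probability tending to one after
$\Theta(\log n/\eps^2)$ reports.

They infer that coordination is necessary, and sketch defenses that stop
answering or add more noise as the threshold approaches. Those defenses
degrade the individual reports. A recipient of a single report, however, is
affected only by its marginal distribution. The joint distribution of the $k$
reports can be changed at no cost to such a recipient.

\subsection{Beyond Independent Noise: The Coupling Question}

We therefore ask: \emph{if each silo must keep its channel exactly, how small
can coordination make the probability of identification?}

There is an easy first answer. RR can be run by reporting the truth with
probability $\rho=\tanh(\eps/2)$ and a fair coin otherwise. If all silos make
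this choice together, the adversary succeeds with probability at most
$\rho+1/n\approx\eps/2$, however large $k$ is. We show that the optimum is
quadratically smaller, that it can be reached for every LDP channel, and that
no coupling postpones the onset of the attack on random records.

\subsection{Contributions}

All alphabets are finite, the target is uniform, and the adversary knows the
records but not the silos' randomness. We call a defense \emph{faithful} if
it preserves every silo's channel.

\begin{enumerate}
\item \textbf{Crowd simulation (Theorem~\ref{thm:crowd}).}
For every $c<8/\pi$ and all sufficiently small $\eps$, every $\eps$-LDP
channel is a post-processing of an unordered crowd of
$\lfloor c/\eps^2\rfloor$ inputs, one true and the others i.i.d.\ decoys.
This holds uniformly over alphabets and decoy distributions, and $8/\pi$ is
the best constant.

\item \textbf{Optimal risk under coordination
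(Theorems~\ref{thm:imposs} and~\ref{thm:risk}).}
In the worst case over $k$, the records and the $\eps$-LDP channels, the best
faithful defense has identification probability
\[
  \Bigl(\frac{\pi}{8}+o(1)\Bigr)\eps^2
  \qquad (n\to\infty,\text{ then }\eps\to0).
\]
The upper bound uses only a shared seed. The lower bound allows arbitrary
communication and holds in the RR model of~\cite{liuli}.

\item \textbf{Exact phase diagram (Theorem~\ref{thm:curve} and
Corollary~\ref{cor:threshold}).}
For i.i.d.\ records and a fixed common LDP channel, with $\ln n/k\to R$ and
$\ln k=o(n)$, we give the limiting optimal risk $\Vf(R)$ over all faithful
defenses and $\Vs(R)$ over those that use only a seed. Both vanish exactly
when $R\ge I_1$, and both are of order $I_1-R$ otherwise.

\item \textbf{The value of communication (Proposition~\ref{prop:rr}).}
For RR on uniform bits and $\eps\to0$, communication improves on a shared
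seed by a factor of at most $2\pi\ln2\approx4.36$. This factor is attained
in the limit at the threshold. For $k\gg\log n$ the two optima coincide.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:related} covers earlier work and Section~\ref{sec:model}
sets up the model. Section~\ref{sec:crowd} constructs the defense,
Section~\ref{sec:threshold} gives the phase diagram, and
Section~\ref{sec:imposs} shows that the constant $\pi/8$ is optimal.
Section~\ref{sec:discussion} draws design lessons, Section~\ref{sec:rr}
evaluates the formulas for RR, and Section~\ref{sec:conclusion} records the
limits of the results. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{De-anonymization under independent noise.}
The model, and the question of coordination, come from Liu and
Li~\cite{liuli}. Both of their threshold bounds assume conditionally
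independent reports. Under that assumption a random table is a random
codebook, so the sharp threshold $\ln n/I_1$ is the channel coding theorem
with its strong converse~\cite{ck}, as in biometric
identification~\cite{willems}. Murakami and Takahashi~\cite{murakami} and
Carey et al.~\cite{carey} bound the re-identification risk of a given locally
private release. We optimize the dependence among many releases.

\paragraph{Correlated releases.}
Memoization~\cite{rappor} protects repeated reports of one value. Gupte and
Sundararajan~\cite{gupte} correlate releases of one count at several privacy
levels, so that a coalition learns no more than its best informed member. We
borrow their principle of deriving all releases from a common parent. Our
silos hold unrelated attributes, so one parent must serve all LDP channels at
once. Taylor, Vippathalla and Coon~\cite{taylor} optimize sequential releases
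under mutual-information constraints on collusion.

\paragraph{Leakage minimization.}
Minimizing mutual information over couplings with fixed source--target
marginals defines the union information of partial information
decomposition~\cite{griffith,bertschinger}. Our problem is the analogue for
guessing probability, or equivalently for maximal leakage~\cite{issa}.
Saeidian et al.~\cite{saeidian} find the trade-off between maximal leakage
and the probability of altering a single symbol. These works do not evaluate
the optimal coupling of many LDP channels, and we know of no earlier work
that does.

\paragraph{Crowds and independent signals.}
Hiding in a group goes back to $k$-anonymity~\cite{sweeney}, whose cost in
high dimension was studied by Aggarwal~\cite{aggarwal}. A channel that can be
simulated from a crowd is the same as a symmetric ``private private''
information structure in the sense of He, Sandomirskiy and Tamuz~\cite{he}.
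The majority example appears there, as does the principle that independent
signals share a fixed budget of information. Theorem~\ref{thm:crowd} adds a
sufficient condition for feasibility that is independent of the alphabets and
has an asymptotically sharp constant.

\paragraph{Tools.}
Lemma~\ref{lem:explicit} uses the complex Riesz product from the theory of
lacunary series~\cite{zygmund}. Lemma~\ref{lem:gauss} adapts the Voronoi-cell
argument behind Linhart's theorem that segments minimize mean width for a
given circumradius~\cite{linhart}. See~\cite{vanhandel,zhang} for related
Gaussian comparisons in convex order. Deciding which joint types occur in a
random code by first and second moments is standard, and underlies the
threshold rates of Guruswami et al.~\cite{guruswami}.

\section{Model, Definitions, and Assumptions}\label{sec:model}

\subsection{Setting}

Person $j\in[n]$ has a record $X_{j,i}$ in silo $i\in[k]$. Silo $i$ holds the
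column $D_i=(X_{1,i},\dots,X_{n,i})$ of the table $\bD$. The silos are asked
about a target $Z\in[n]$ and publish $\bY=(Y_1,\dots,Y_k)$. Each silo has a
prescribed channel $W_i(y\mid x)$. Information is measured in nats, and
$I(Q)$ is the mutual information of a joint law $Q$.

\subsection{Faithful Defenses}

\begin{definition}[Faithful and seeded defenses]
A \emph{defense} is a Markov kernel from $(\bD,Z)$ to $\bY$. It is
\emph{faithful} if
\[
  \Pr[Y_i=y\mid\bD,Z=z]=W_i(y\mid X_{z,i})
  \qquad\text{for all }\bD,z,i,y.
\]
It is \emph{seeded} if $Y_i=f_i(D_i,Z,\omega)$ for a random seed $\omega$
independent of $(\bD,Z)$.
\end{definition}

General defenses cover all communication protocols, and also a trusted party
that sees the whole table. Seeded defenses use no communication. Private
coins are regarded as part of the seed.

\subsection{Assumptions}

Assumptions~\ref{asm:prior} and~\ref{asm:ldp} hold throughout.
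Assumption~\ref{asm:iid} is used only where stated.

\begin{assumption}[Identification game]\label{asm:prior}
The target $Z$ is uniform and independent of $\bD$. The adversary knows the
defense and sees $\bD$ and $\bY$, but no seed or internal message. Its optimal
success probability is
\[
  \Ps=\frac1n\sum_{\by}\max_z\Pr[\bY=\by\mid\bD,Z=z].
\]
\end{assumption}

\begin{assumption}[Local privacy]\label{asm:ldp}
Each $W_i$ has finite alphabets and satisfies
$W_i(y\mid x)\le e^\eps W_i(y\mid x')$ for all $x,x',y$. Unused outputs are
deleted, so all entries are positive. We write $b=e^\eps-1>0$.
\end{assumption}

\begin{assumption}[Random table]\label{asm:iid}
The records are i.i.d.\ with a fixed law $P$ of full support on $\calX$, and
all silos have the same fixed channel $W$ with outputs in $\calY$. We write
$Q^*(x,y)=P(x)W(y\mid x)$, assume $I_1=I(Q^*)>0$, and put $\kstar=\ln n/I_1$.
\end{assumption}

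The \emph{RR model} of~\cite{liuli} is the case $\calX=\calY=\{\pm1\}$ with
$P$ uniform and $W(y\mid x)=(1+\rho xy)/2$, where $\rho=\tanh(\eps/2)$.

\section{Crowd Simulation: The Decoy Construction}\label{sec:crowd}

\begin{definition}[Simulation from a crowd]
Let $\mu$ be a law of full support on the inputs of a channel $W$. Then $W$
is \emph{$L$-simulable over $\mu$} if some kernel $T(y\mid x_1,\dots,x_L)$,
symmetric in $x_1,\dots,x_L$, satisfies
\[
  \E\,T(y\mid x,X_2,\dots,X_L)=W(y\mid x)\qquad\text{for all }x,y,
\]
where $X_2,\dots,X_L$ are i.i.d.\ with law $\mu$.
\end{definition}

The $L$-simulable channels form a convex set. They are also $L'$-simulable
for $L'<L$, because the kernel can draw extra decoys itself.

\begin{proposition}[Decoy defense]\label{prop:decoy}
Suppose that every $\eps$-LDP channel is $L$-simulable over every $\mu$. Then
for all $k$ and all $W_1,\dots,W_k$ there is a faithful seeded defense such
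that, on every table,
\[
  \Ps\le\frac1L+\frac{L}{2n}.
\]
\end{proposition}

\begin{proof}
The seed names i.i.d.\ uniform persons $Z_2,\dots,Z_L$. Silo $i$ restricts
$W_i$ to the values in its column and takes $\mu$ to be the empirical law of
that column. It applies the resulting kernel, with private coins, to the
records of $Z,Z_2,\dots,Z_L$. This is faithful by definition.

Given the table, $\bY$ depends on $Z$ only through the multiset
$\{Z,Z_2,\dots,Z_L\}$. By exchangeability, the posterior probability of a
person given this multiset is her multiplicity divided by $L$. The largest
multiplicity is at most one plus the number of colliding pairs, so its mean
is at most $1+\binom L2/n$.
\end{proof}

For RR on a balanced column, the kernel can be a noisy majority vote. For a
general channel, put $\nu(y)=\sum_x\mu(x)W(y\mid x)$ and write
$W(y\mid x)=\nu(y)(1+h_y(x))$. Local privacy confines $1+h_y$ to an interval
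$[a,ae^\eps]$ with $a\le1$, whose length is at most $b$. Hence
\begin{equation}\label{eq:h}
  \E_\mu h_y=0,\qquad \sum_y\nu(y)h_y(x)=0,\qquad
  |h_y(x)|\le b,\qquad \|h_y\|_{L^2(\mu)}\le b/2.
\end{equation}

\begin{lemma}[Explicit simulation]\label{lem:explicit}
If $4eb^2L\le1$, then every $\eps$-LDP channel is $L$-simulable over every
$\mu$.
\end{lemma}

\begin{proof}
With $\lambda=1/(b\sqrt L)$ and $\mathrm i=\sqrt{-1}$, define
\[
  t_y=\frac1\lambda\operatorname{Im}\prod_{l=1}^L
      \bigl(1+\mathrm i\lambda h_y(x_l)\bigr),\qquad
  T(y\mid x_1,\dots,x_L)=\nu(y)\Bigl(1+t_y-\sum_{y'}\nu(y')t_{y'}\Bigr).
\]
We have $|t_y|\le b\sqrt L\,(1+1/L)^{L/2}\le b\sqrt{eL}\le1/2$, so $T$ is a
symmetric probability kernel. Each decoy's factor has mean one, so
$\E[t_y\mid x_1=x]=h_y(x)$. By~\eqref{eq:h}, the subtracted sum has
conditional mean zero.
\end{proof}

This gives the right order. The next theorem shows that, asymptotically,
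every channel tolerates as large a crowd as RR does.

\begin{theorem}[Crowd simulation]\label{thm:crowd}
For every $0<c<8/\pi$ there is $\eps_0>0$, depending only on $c$, with the
following property. If $\eps\le\eps_0$ and $1\le L\le c/\eps^2$, then every
$\eps$-LDP channel is $L$-simulable over every $\mu$. The statement fails for
every $c>8/\pi$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendices~\ref{app:gauss} and~\ref{app:crowd}. We
sample a bounded number of candidate outputs from $\nu$, which removes the
dependence on the alphabets. The crowd's total scores for these candidates
are nearly Gaussian, and a geometric lemma selects one candidate with the
required bias. The resulting channel is close to $W$, and
Lemma~\ref{lem:explicit} removes the remaining error exactly.
\end{proof}

\section{Phase Transition Theorems}\label{sec:threshold}

When $k$ is of order $\log n$, two further strategies become available. A
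sufficiently noisy report hides the target among chance matches. Silos that
communicate can also choose decoys whose rows resemble the target's. We show
that mixtures of these strategies with the decoy defense are optimal.
Assumption~\ref{asm:iid} holds in this section.

\subsection{Key Lemma: The Information a Crowd Can Carry}

\begin{definition}[Crowd regions]
For $R\ge0$ and an integer $L\ge1$, a \emph{witness} is a law of
$(X_1,\dots,X_L,Y)$ that is invariant under permutations of the $X_l$ and
satisfies
\[
  X_1\sim P,\qquad
  \dkl\bigl(\mathrm{law}(X_1,\dots,X_L)\,\|\,P^{L}\bigr)\le(L-1)R.
\]
Let $K_L(R)$ be the set of laws of $(X_1,Y)$ under witnesses. Let
$K_\infty(R)$ be the set of laws $Q$ on $\calX\times\calY$ with first
marginal $P$ and $I(Q)\le R$.
\end{definition}

These sets are compact and convex, and $K_1(R)$ contains every law with first
marginal $P$.

\begin{lemma}\label{lem:info}
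If $L$ is finite and $Q\in K_L(R)$, then $I(Q)\le R+(\ln|\calY|-R)/L$.
\end{lemma}

\begin{proof}
Under a witness,
$LH(P)-(L-1)R\le H(X_1,\dots,X_L)\le\ln|\calY|+LH(X_1\mid Y)$.
\end{proof}

\subsection{The Exact Limiting Risk}

With the convention $1/\infty=0$, define
\begin{equation}\label{eq:V}
  \Vf(R)=\min\Bigl\{\sum_L\frac{w_L}{L}\;:\;
     Q^*=\sum_Lw_LQ_L,\quad Q_L\in K_L(R)\Bigr\},
\end{equation}
where $w$ is a finitely supported probability vector on
$\{1,2,\dots\}\cup\{\infty\}$. Define $\Vs(R)$ by the same formula, with
$K_L(0)$ in place of $K_L(R)$ for finite $L$ and with $K_\infty(R)$
unchanged. Appendix~\ref{app:attack} shows that the minima are attained.

\begin{theorem}[Phase diagram]\label{thm:curve}
Under Assumptions~\ref{asm:prior}--\ref{asm:iid}, let $n\to\infty$ with
$\ln n/k\to R\in[0,\infty)$ and $\ln k=o(n)$. Then
\[
  \inf_{\text{\rm faithful}}\E_{\bD}\Ps\longrightarrow\Vf(R),
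  \qquad
  \inf_{\text{\rm faithful, seeded}}\E_{\bD}\Ps\longrightarrow\Vs(R).
\]
In particular, the two limits agree when $R=0$.
\end{theorem}

\begin{proof}[Proof sketch]
The lower bounds are proved in Appendix~\ref{app:attack}. The dual
of~\eqref{eq:V} gives a score for each person. On a random table, the
positive parts of the slightly lowered scores of typical persons sum to at
most one, so the adversary can use them as guessing probabilities. The
target's expected score is fixed by the marginals. The upper bounds are
proved in Appendix~\ref{app:defense}, which realizes each $Q_L$ at risk
$1/L+o(1)$ up to a small perturbation, and then restores the marginals.
\end{proof}

\begin{corollary}[Same threshold, continuous transition]\label{cor:threshold}
If $R\ge I_1$, then $\Vf(R)=\Vs(R)=0$. If $R<I_1$, then
\[
  0<\frac{I_1-R}{\ln|\calY|-R}\le\Vf(R)\le\Vs(R)\le b\,\frac{I_1-R}{I_1}.
\]
\end{corollary}

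\begin{proof}
If $R\ge I_1$, then $Q^*\in K_\infty(R)$. Let $R<I_1$. Mutual information is
convex when the first marginal is fixed, so Lemma~\ref{lem:info} gives
$I_1\le R+(\ln|\calY|-R)\Vf(R)$. Also $\Vf\le\Vs$, since
$K_L(0)\subseteq K_L(R)$.

For the last inequality put $t=1-R/I_1$ and $w=bt$. We may assume $w<1$. Let
$Q^0$ be the product of the marginals of $Q^*$, and set
\[
  Q_\infty=(1-t)Q^*+tQ^0,\qquad Q_1=Q^*+\frac{1-w}{b}(Q^*-Q^0).
\]
Convexity gives $I(Q_\infty)\le R$, and $Q^0\le e^\eps Q^*$ gives $Q_1\ge0$.
Finally $Q^*=wQ_1+(1-w)Q_\infty$.
\end{proof}

\begin{remark}[Comparison with independent noise]
With independent noise, the limiting risk is $0$ for $R>I_1$ and $1$ for
$R<I_1$~\cite{ck}. So faithful coordination does not raise the number of
silos that can answer with vanishing risk above $(1+o(1))\kstar$. Its benefit
lies in the size of the risk beyond that point.
\end{remark}

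\section{Impossibility of a Better Faithful Defense}\label{sec:imposs}

\subsection{A Finite-Sample Lower Bound}

Let $S_L$ be a sum of $L$ independent uniform signs, and let
$r_L=\E|S_L|/L$. Then $r_1=1$ and $r_{2m}=r_{2m+1}=\binom{2m}{m}4^{-m}$. Let
$g$ vanish on $(-\infty,0]$ and interpolate linearly between the points
$(r_L,1/L)$ for odd $L$.

For odd $L$ we have $r_{L+2}=r_LL/(L+1)$, so the slope of $g$ on
$[r_{L+2},r_L]$ is $2(L+1)/(L(L+2)r_L)$. Replacing $L$ by $L+2$ multiplies
this slope by $(L+3)/(L+4)<1$. Thus $g$ is convex and nondecreasing, and
$g(r_L)\le1/L$ for every $L$. From $r_L^2\le1/L$ and
$r_L\sim\sqrt{2/(\pi L)}$ we get
\begin{equation}\label{eq:g}
  g(r)\ge r^2\quad(0\le r\le1),\qquad
  g(r)\sim\frac\pi2r^2\quad(r\downarrow0).
\end{equation}

\begin{theorem}[Attack on arbitrary coordination]\label{thm:imposs}
In the RR model, let $0<\beta<1/2$ and $t=\sqrt{2\ln(n/\beta)/k}$. With
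probability at least $1-2\beta$ over the table, every faithful defense has
\[
  \Ps\ge g(\rho-t).
\]
\end{theorem}

\begin{proof}
For a set $B$ of $L$ persons, let $F_B=\sum_i|\sum_{j\in B}X_{j,i}|$. It has
mean $kLr_L$, and changing one of its $kL$ bits changes it by at most $2$.
McDiarmid's inequality gives
$\Pr[F_B>kL(r_L+t)]\le e^{-kLt^2/2}=(\beta/n)^L$. The sum over all nonempty
$B$ is at most $e^\beta-1\le2\beta$. Fix a table outside these events.

Given $\bY$, sort the posterior of $Z$ as $p_1\ge\dots\ge p_n\ge p_{n+1}=0$.
It is the mixture, with weights $w_L=L(p_L-p_{L+1})$, of the uniform laws on
the $L$ likeliest persons. Moreover $p_1=\sum_Lw_L/L$. By faithfulness,
\[
  \rho=\E\,\frac1k\sum_iX_{Z,i}Y_i\le\E\sum_Lw_L(r_L+t).
\]
Jensen's inequality now gives
$\Ps=\E\sum_Lw_L/L\ge\E\sum_Lw_Lg(r_L)\ge g(\rho-t)$.
\end{proof}

\begin{remark}[Only accuracy is used]
The proof needs only that an expected fraction at least $(1+\rho)/2$ of the
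reports are correct. The bound therefore also applies to unfaithful defenses
with the same average accuracy.
\end{remark}

\subsection{The Worst-Case Risk}

Define
\[
  \Risk(\eps)=\limsup_{n\to\infty}\;\sup_{k,\;W_1,\dots,W_k,\;\bD}\;
              \inf_{\text{faithful}}\Ps,
\]
where the channels range over all those allowed by
Assumption~\ref{asm:ldp}.

\begin{theorem}[Optimal risk]\label{thm:risk}
For every $\eps>0$,
$\tanh^2(\eps/2)\le\Risk(\eps)\le8e(e^\eps-1)^2$. As $\eps\to0$,
\[
  \Risk(\eps)=\Bigl(\frac\pi8+o(1)\Bigr)\eps^2.
\]
Both statements remain true if the infimum is restricted to seeded defenses.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:imposs} with $k=n$ and $\beta=1/4$ gives
$\Risk(\eps)\ge g(\rho)$. Both lower bounds follow from~\eqref{eq:g} and
$\rho\sim\eps/2$. The first upper bound is trivial if $4eb^2>1$. Otherwise
apply Proposition~\ref{prop:decoy} and Lemma~\ref{lem:explicit} with
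$L=\lfloor1/(4eb^2)\rfloor\ge1/(8eb^2)$. For the asymptotic upper bound, use
Theorem~\ref{thm:crowd} in place of the lemma and let $c\uparrow8/\pi$.
\end{proof}

\section{Discussion: Implications for Defense Design}\label{sec:discussion}

\textbf{G1 (Reuse the decoys).}
The bound of Proposition~\ref{prop:decoy} does not involve $k$. Silos that
keep one secret list of decoys for a person need not count her releases to
maintain this bound, and further silos can join later.

\textbf{G2 (Use other people's records).}
In the RR model with $\ln n/k\to0$, suppose that a faithful defense reads
only the target's row. Fix $\eta>0$. By Hoeffding's inequality, with
probability $1-o(1)$ every other row has empirical correlation at most $\eta$
with $\bY$. The target's correlation is at most $1$ and has mean $\rho$, so
it exceeds $\eta$ with probability at least $\rho-\eta$. The average risk is
thus at least $\rho-o(1)$. Order $\eps^2$ is out of reach for such defenses.

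\textbf{G3 (Leave slack in case the seed leaks).}
Take $16eb^2L\le1$ in Lemma~\ref{lem:explicit}. Then $T\ge\nu/2$, and
changing one argument changes $T/\nu$ by at most $2\sqrt e\,b$. If the decoys
are exposed, the reports are still conditionally independent $7b$-LDP reports
about $Z$.

\section{Analytical Instantiation: Randomized Response}\label{sec:rr}

Let $C(r)=\ln2-H_{\mathrm b}((1-r)/2)$, where $H_{\mathrm b}$ is binary
entropy, so that $I_1=C(\rho)$. For $0\le R<I_1$, let $r_\infty\in[0,\rho)$
solve $C(r_\infty)=R$.

\begin{proposition}[Closed forms]\label{prop:rr}
The following hold in the RR model.
\begin{enumerate}
\item[(a)] $\Vf(0)=\Vs(0)=g(\rho)$, and for $0\le R<I_1$,
\[
  \Vs(R)=(\rho-r_\infty)\min_{\rho\le r\le1}\frac{g(r)}{r-r_\infty}.
\]
\item[(b)] Fix $\kappa>1$, corresponding to $k\sim\kappa\kstar$. As
$\eps\to0$,
\[
  \frac{\Vs(I_1/\kappa)}{\eps^2}\to
  \begin{cases}
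    \frac\pi2\bigl(\kappa^{-1/2}-\kappa^{-1}\bigr),&1<\kappa\le4,\\[2pt]
    \frac\pi8,&\kappa\ge4,
  \end{cases}
  \qquad
  \limsup\frac{\Vs(I_1/\kappa)}{\Vf(I_1/\kappa)}\le2\pi\ln2.
\]
\item[(c)] For fixed $\eps$, $\Vf(R)\sim(I_1-R)/(\ln2-I_1)$ as
$R\uparrow I_1$. Moreover,
\[
  \lim_{\eps\to0}\lim_{R\uparrow I_1}\frac{\Vs(R)}{\Vf(R)}=2\pi\ln2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} Average a decomposition in~\eqref{eq:V} with its image under
$(x,y)\mapsto(-x,-y)$. Each $Q_L$ is then determined by its correlation
$\E X_1Y$. In $K_L(0)$ this equals $\E[YS_L]/L\le r_L$, with equality for the
majority vote with fair tie-breaking. In $K_\infty(R)$ the largest
correlation is $r_\infty$. Adding noise to $Y$ gives all smaller nonnegative
values. An optimal decomposition therefore mixes correlation $r_\infty$, at
cost $0$, with some correlation $r\ge\rho$, at cost $g(r)$. The weight of the
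second part is $(\rho-r_\infty)/(r-r_\infty)$. For $R=0$ the minimum is at
$r=\rho$, because $g(r)/r$ is nondecreasing.

\textbf{(b)} Since $C(r)\sim r^2/2$, we have
$r_\infty/\rho\to s_0=\kappa^{-1/2}$. Put $r=\rho s$ in (a). By~\eqref{eq:g}
the minimizing $s$ stays bounded, and
\[
  \frac{\Vs}{\rho^2}\to\frac\pi2(1-s_0)\min_{s\ge1}\frac{s^2}{s-s_0}.
\]
The minimum is at $s=\max(1,2s_0)$, which gives the stated limit. That limit
is at most $\frac\pi4(1-s_0^2)$. Corollary~\ref{cor:threshold} gives
$\liminf\Vf/\eps^2\ge(1-s_0^2)/(8\ln2)$, and the ratio bound follows.

\textbf{(c)} Let $Y$ be uniform and let $X_1,\dots,X_L$ be conditionally
independent randomized responses of $Y$. Their divergence from the uniform
law is $LI_1-I(X_1,\dots,X_L;Y)$, and the last term tends to $\ln2$ as
$L\to\infty$. Hence $Q^*\in K_L(R)$ for some
$L\sim(\ln2-I_1)/(I_1-R)$. This matches the lower bound in
Corollary~\ref{cor:threshold}. By (a) and $C'(\rho)=\eps/2$, the quotient
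$\Vs(R)/(I_1-R)$ tends to $(2/\eps)\min_{\rho<r\le1}g(r)/(r-\rho)$. As in
(b), this tends to $2\pi$ when $\eps\to0$.
\end{proof}

The table lists limiting identification probabilities in the RR model for
$R=0$. The entries are evaluated from the formulas and rounded.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\eps$ & $0.1$ & $0.5$ & $1$ & $2$\\
\hline
Independent noise & $1$ & $1$ & $1$ & $1$\\
Shared truth-or-coin choice, $\rho$ & $0.050$ & $0.245$ & $0.462$ & $0.762$\\
Optimal faithful defense, $g(\rho)$ & $0.004$ & $0.090$ & $0.293$ & $0.682$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

For silos that keep their channels, the benefit of coordination is now
determined in two senses.
\begin{itemize}
\item In a large population, the optimal worst-case identification
probability is $(\pi/8+o(1))\eps^2$ as $\eps\to0$, over all numbers of silos.
A shared seed attains it (Theorem~\ref{thm:risk}).
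\item On random tables with a common channel, the limiting optimal risk is
given by~\eqref{eq:V}. It leaves zero continuously, at the same threshold as
under independent noise (Theorem~\ref{thm:curve} and
Corollary~\ref{cor:threshold}).
\end{itemize}

\paragraph{Scope.}
The guarantees concern the single-target game of~\cite{liuli}. They do not
cover an adversary whose side information already narrows the target to a few
candidates. Each report remains exactly as private as before, but the
$k\eps$ composition bound presupposes independent randomness and need not
hold for the coupled reports. Statistics that combine several silos' reports
may also change.

\paragraph{Limitations.}
We give no rate for the $o(1)$ term in Theorem~\ref{thm:risk}, and we do not
determine $\Risk(\eps)$ exactly at fixed $\eps$. Channels with unbounded
likelihood ratios, such as the Gaussian mechanism, are not treated.

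\appendix

\section{A Gaussian Selection Lemma}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Let $G$ be standard Gaussian in $\R^d$ and let $c_0=\sqrt{2/\pi}$. Suppose
that $p_1,\dots,p_m\in\R^d$ have norms at most $c_0$ and sum to zero. Then
there are measurable $\varphi_j:\R^d\to[0,1]$ with
\[
  \sum_j\varphi_j=1,\qquad \E\varphi_j(G)=\frac1m,\qquad
  \E[G\varphi_j(G)]=\frac{p_j}{m}.
\]
\end{lemma}

\begin{proof}
\textbf{Duality.}
As $(\varphi_j)$ ranges over measurable partitions of unity, the tuples
$(\E\varphi_j(G),\E[G\varphi_j(G)])_j$ form a convex set. It is compact by
weak compactness in $L^2$. Its support function in the direction
$(\alpha_j,\beta_j)_j$ is $\E f(G)$, where
$f(x)=\max_j(\alpha_j+\langle\beta_j,x\rangle)$. It therefore suffices to
show
\[
  \frac1m\sum_jf(p_j)\le\E f(G).
\]
This inequality is unchanged when an affine function is added to $f$.

\textbf{Normalization.}
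The function $\ell\mapsto\max_{\|x\|=c_0}(f(x)-\langle\ell,x\rangle)$ is
continuous and coercive. Subtract from $f$ a minimizing linear function and
the minimum value. Now $f\le0$ on the sphere of radius $c_0$, and so on the
ball by convexity. It remains to prove $\E f(G)\ge0$.

The compact set of unit vectors $u$ with $f(c_0u)=0$ has $0$ in its convex
hull. Otherwise a small change of $\ell$ in a strictly separating direction
would lower the maximum. Choose distinct such vectors $u_1,\dots,u_r$ with
$0$ in their convex hull. Since $c_0u_i$ maximizes $f$ on the ball, a
subgradient there has the form $a_iu_i$ with $a_i\ge0$. Thus
\[
  f(x)\ge a_i(\langle u_i,x\rangle-c_0)\qquad\text{for all }x\text{ and }i.
\]

\textbf{Voronoi cones.}
The cones $V_i=\{x:\langle u_i,x\rangle=\max_l\langle u_l,x\rangle\}$
partition $\R^d$ up to a null set. On $V_i$ we have
$\langle u_i,x\rangle\ge0$, because $0$ is in the convex hull of the $u_l$.
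Also $V_i+tu_i\subseteq V_i$ for $t\ge0$. So each line parallel to $u_i$
either misses $V_i$ or meets it in a half-line
$\{\langle u_i,x\rangle\ge t_0\}$ with $t_0\ge0$. A standard normal variable
conditioned to exceed $t_0\ge0$ has mean at least $c_0$. By Fubini's theorem,
$\E[(\langle u_i,G\rangle-c_0)\one\{G\in V_i\}]\ge0$. Multiplying by $a_i$
and summing gives $\E f(G)\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:crowd}}\label{app:crowd}

\textbf{Parameters.}
It suffices to treat $L=\lfloor c/\eps^2\rfloor$. Put $\sigma=b/2$ and
$v_y=h_y/\sigma$. By~\eqref{eq:h}, $|v_y|\le2$ and
$\|v_y\|_{L^2(\mu)}\le1$. As $\eps\to0$, we have
$\sigma\sqrt L\to\sqrt c/2<c_0$. Fix $a\in(\sqrt c/2,c_0)$ and $\lambda_0<1$
such that $\lambda:=\sigma\sqrt L/a\le\lambda_0$ for small $\eps$. Then fix
$\tau>0$, $\delta$ and an integer $m\ge2$ with
\[
  a^2\bigl((1+\tau)^2+\tau^2\bigr)\le c_0^2,\qquad
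  \delta=\frac{1-\lambda_0}{8\sqrt e},\qquad
  \frac{8}{m\tau^2}+\frac{2}{\sqrt m}\le\frac\delta2 .
\]
These choices, and all implied constants below, depend only on $c$.

\textbf{Step 1: A bounded list of candidates.}
Draw $y_1,\dots,y_m$ i.i.d.\ from $\nu$, independently of the crowd, and put
$\bar v=\frac1m\sum_jv_{y_j}$. Call the list \emph{good} if
$\|\bar v\|_{L^2(\mu)}\le\tau$. Since $\sum_y\nu(y)v_y(x)=0$, for all $j,x,y$
we have
\begin{equation}\label{eq:list}
  \E[\bar v(x)^2\mid y_j=y]\le\frac4m,\qquad
  \Pr[\text{not good}\mid y_j=y]\le\frac{4}{m\tau^2}.
\end{equation}
The kernel will choose an index $J\in[m]$ and output $y_J$. If the list is
not good, $J$ is uniform.

\textbf{Step 2: A smooth selection rule.}
Fix a good list. Let $\mathcal H\subset\R^m$ be the space of vectors with sum
zero, $\Pi$ the orthogonal projection onto it, and $G$ a standard Gaussian in
$\mathcal H$. Define
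\[
  u(x)=\bigl(v_{y_j}(x)-\bar v(x)\bigr)_{j\le m}\in\mathcal H,\qquad
  \Sigma=\E_\mu[uu^{\mathsf T}],\qquad \Gamma=\Sigma+\tau^2\Pi.
\]
Then $\E_\mu u=0$ and $\|u(x)\|\le2\sqrt m$. The matrix $\Gamma$ is
invertible on $\mathcal H$, and $\Gamma_{jj}\le(1+\tau)^2+\tau^2$. The points
$p_j=a\Gamma^{1/2}e_j$ lie in $\mathcal H$, sum to zero and have norms at
most $c_0$. Take $\varphi_j$ from Lemma~\ref{lem:gauss} and set
\[
  T_j(s)=\E\,\varphi_j\bigl(\Gamma^{-1/2}(s+\tau G)\bigr),
  \qquad s\in\mathcal H.
\]
The $T_j$ are nonnegative and sum to one. Each is a $[0,1]$-valued function
convolved with a Gaussian of scale $\tau$. Its derivatives of order at most
four are therefore bounded in terms of $m$ and $\tau$ alone.

Let $\xi_0\sim N(0,\Sigma)$ be independent of $G$, so that
$\xi=\xi_0+\tau G\sim N(0,\Gamma)$. Differentiating the Gaussian density
under a shift of $\xi$ gives
\begin{equation}\label{eq:moments}
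  \E T_j(\xi_0)=\frac1m,\qquad
  \E\nabla T_j(\xi_0)
   =\Gamma^{-1}\E\bigl[\xi\,\varphi_j(\Gamma^{-1/2}\xi)\bigr]
   =\frac am\Pi e_j.
\end{equation}
Given the crowd $x_1,\dots,x_L$, choose $J=j$ with probability
$T_j(L^{-1/2}\sum_lu(x_l))$. This rule is symmetric in the crowd.

\textbf{Step 3: The simulated channel.}
Let $S=L^{-1/2}\sum_{l=2}^Lu(X_l)$. If $F$ is $T_j$ or one of its first
derivatives, then
\[
  \E F(S)=\E F(\xi_0)+O(L^{-1/2}).
\]
Indeed, replace the summands one at a time by $N(0,\Sigma/L)$ variables. By
Taylor's theorem each replacement costs $O(L^{-3/2})$, and adding one more
such variable costs $O(1/L)$. Expanding $T_j(S+u(x)/\sqrt L)$ to first order
and using~\eqref{eq:moments}, we obtain for a good list
\[
  m\Pr[J=j\mid x_1=x,\text{ list}]
   =1+d_j+\frac{a}{\sqrt L}\bigl(v_{y_j}(x)-\bar v(x)\bigr)+O(1/L).
\]
Here $d_j=m\E T_j(S)-1=O(L^{-1/2})$ does not depend on $x$.

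The channel that we have simulated is
$\widetilde W(y\mid x)=\nu(y)\sum_j\Pr[J=j\mid x_1=x,\,y_j=y]$. Averaging
over lists gives
\[
  \widetilde W(y\mid x)
   =\nu(y)\Bigl(1+\bar d_y+\frac a{\sqrt L}\bigl(v_y(x)+\Delta_y(x)\bigr)\Bigr),
  \qquad \bar d_y=O(L^{-1/2}).
\]
By~\eqref{eq:list},
$|\Delta_y(x)|\le8/(m\tau^2)+2/\sqrt m+O(L^{-1/2})\le\delta$ for small
$\eps$.

\textbf{Step 4: Exact correction.}
Since $\lambda a/\sqrt L=\sigma$, we have
$W=\lambda\widetilde W+(1-\lambda)W'$, where
\[
  W'(y\mid x)=\nu(y)\Bigl(1-\frac{\lambda\bar d_y+\sigma\Delta_y(x)}{1-\lambda}\Bigr).
\]
The rows of $W'$ sum to one. For small $\eps$ the bracket is at least $1/2$,
and as $x$ varies it changes by at most $2\sigma\delta/(1-\lambda_0)$. So
$W'$ is a channel with likelihood ratios at most $1+b'$, where
\[
  b'=\frac{4\sigma\delta}{1-\lambda_0}=\frac{\sigma}{2\sqrt e}.
\]
Now $4eb'^2L=\sigma^2L\le1$, and Lemma~\ref{lem:explicit} shows that $W'$ is
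$L$-simulable. By convexity, so is $W$.

\textbf{Sharpness.}
If RR is $L$-simulable over the uniform law, symmetry gives
$\rho=\E[YS_L]/L\le r_L$. Since $\rho\sim\eps/2$ and
$r_L\sim\sqrt{2/(\pi L)}$, this forces $L\le(8/\pi+o(1))/\eps^2$. \qed

\section{Proof of Theorem~\ref{thm:curve}: The Attack}\label{app:attack}

Let $V$ be $\Vf(R)$ or $\Vs(R)$, and let $K_L$, $1\le L\le\infty$, be the
sets in its definition. The hypotheses imply $k\to\infty$. The \emph{type} of
a sequence is its empirical distribution. A sequence of length $k$ over an
alphabet of size $q$ has at most $(k+1)^q$ possible types.

We use the following standard bound. If $U_1,\dots,U_k$ are independent with
average law $\bar Q$, then
\begin{equation}\label{eq:types}
  \Pr[\text{type}=Q]\le e^{-k\dkl(Q\|\bar Q)}.
\end{equation}
To see this, note that $\prod_i(Q/\bar Q)(U_i)$ equals
$e^{k\dkl(Q\|\bar Q)}$ on the event, and has mean at most one by the AM--GM
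inequality.

\subsection{Scores from duality}

The set $\{(Q,1/L):Q\in K_L,\ 1\le L\le\infty\}$ is compact, because
Lemma~\ref{lem:info} places every limit with $L\to\infty$ in
$K_\infty\times\{0\}$. Its convex hull is compact too, so the minimum
defining $V$ is attained. Adding the ray $\{0\}\times[0,\infty)$ to the hull
gives a closed convex set that contains $(Q^*,1)$.

Fix $t<V$. The point $(Q^*,t)$ lies outside this set and can be strictly
separated from it. The separating functional has a nonzero last coefficient,
since it distinguishes $(Q^*,t)$ from $(Q^*,1)$. After rescaling and
absorbing a constant, we get $s:\calX\times\calY\to\R$ with
\begin{equation}\label{eq:dual}
  \E_{Q^*}s>t,\qquad
  \E_Qs\le\frac1L\quad\text{for all }Q\in K_L,\ 1\le L\le\infty.
\end{equation}

Fix $\eta\in(0,1)$ and put $s_j(\by)=\frac1k\sum_is(X_{j,i},y_i)$. Below we
construct a set $\calT\subseteq[n]$, depending only on the table, such that
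\begin{equation}\label{eq:budget}
  Z\in\calT\quad\text{and}\quad\sum_{j\in\calT}(s_j(\bY)-\eta)_+\le1
\end{equation}
with probability $1-o(1)$, uniformly over the defenses in question.

Whenever the sum is at most one, the adversary names each $j\in\calT$ with
probability $(s_j(\bY)-\eta)_+$. It guesses arbitrarily with the remaining
probability, and in all other cases. Faithfulness gives
$\E s_Z(\bY)=\E_{Q^*}s$. Since $s$ is bounded, it follows that
$\E\Ps\ge t-\eta-o(1)$. Letting $\eta\downarrow0$ and $t\uparrow V$ proves
the lower bound. It remains to establish~\eqref{eq:budget}.

\subsection{Arbitrary defenses}

Let $L_0=\lceil2/\eta\rceil$. For $\gamma>0$, put $j$ in $\calT$ if both of
the following hold:
\begin{enumerate}
\item[(i)] the type of row $j$ is within $\gamma$ of $P$ in every entry;
\item[(ii)] every set of $L\le L_0$ rows containing row $j$ has a joint type
whose divergence from $P^L$ is at most $(L-1)R+\gamma$.
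\end{enumerate}
By~\eqref{eq:types}, a given person fails (ii) with probability at most
\[
  \sum_{L\le L_0}n^{L-1}(k+1)^{|\calX|^L}e^{-k((L-1)R+\gamma)}=o(1).
\]
With the law of large numbers, this gives $\Pr[Z\in\calT]\to1$.

Take $L\le L_0$ persons in $\calT$ and any $\by$. Symmetrize the joint type of
their rows and $\by$ over the $L$ persons. This does not increase the
divergence in (ii), so the result meets the constraints on a witness up to
$\gamma$. By compactness and~\eqref{eq:dual}, we can fix $\gamma$ so small
that the average score of any such $L$ persons is at most $1/L+\eta/2$.

For $L=L_0$ this is at most $\eta$, so fewer than $L_0$ persons in $\calT$
score above $\eta$. Applying the same bound to exactly those persons shows
that the sum in~\eqref{eq:budget} is at most one, for every $\by$.

\subsection{Seeded defenses}

By compactness and the case $L=\infty$ of~\eqref{eq:dual}, choose $\gamma>0$
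such that $\E_Qs\le\eta$ whenever the first marginal of $Q$ is within
$\gamma$ of $P$ and $I(Q)\le R+2\gamma$. Define $\calT$ by (i) alone. Choose
$\alpha>0$ with $1+|\calY|\sqrt\alpha/\min_xP(x)\le e^\gamma$.

Condition on $Z$ and $\omega$. The table keeps its law, and the pairs
$(D_i,Y_i)$ become independent. Let $U$ be uniform on $[k]$, and let $Q_j$ be
the law of $(X_{j,U},Y_U)$. The variables $X_{1,U},\dots,X_{n,U}$ are i.i.d.\
with law $P$, so $\sum_jI(Q_j)\le H(Y_U)\le\ln|\calY|$. Hence the set
$A=\{j:I(Q_j)>\alpha\}$ has at most $\ln|\calY|/\alpha$ elements.

\textbf{Persons outside $A$.}
Let $\nu$ be the law of $Y_U$. For $j\notin A$, Pinsker's inequality gives
\[
  Q_j(x,y)\le P(x)\nu(y)+\sqrt\alpha\le e^\gamma P(x)\nu'(y),
\]
where $\nu'$ is the law proportional to $\nu+\sqrt\alpha/\min P$. So for
every $Q$,
\[
  \dkl(Q\|Q_j)\ge\dkl(Q\|P\times\nu')-\gamma\ge I(Q)-\gamma.
\]
By~\eqref{eq:types}, the probability that some row $j\notin A$ has a joint
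type with $\bY$ of mutual information above $R+2\gamma$ is at most
$n(k+1)^{|\calX||\calY|}e^{-k(R+\gamma)}=o(1)$. Outside this event, every
$j\in\calT\setminus A$ has $s_j(\bY)\le\eta$.

\textbf{Persons in $A$.}
By Hoeffding's inequality, $s_j(\bY)\le\E_{Q_j}s+\eta$ for all $j\in A$ with
probability $1-o(1)$. For nonempty $B\subseteq A$, the symmetrized law of
$((X_{j,U})_{j\in B},Y_U)$ is a witness for
$|B|^{-1}\sum_{j\in B}Q_j\in K_{|B|}(0)$. By~\eqref{eq:dual},
$\sum_{j\in B}\E_{Q_j}s\le1$. Taking for $B$ the members of $A$ who score
above $\eta$ gives~\eqref{eq:budget}. All error bounds are uniform in $Z$,
$\omega$ and the defense. \qed

\section{Proof of Theorem~\ref{thm:curve}: The Defense}\label{app:defense}

Take an optimal decomposition $Q^*=\sum_Lw_LQ_L$. Fix $\eta\in(0,1)$ and
$0<\theta<\eta\min_{x,y}W(y\mid x)$. Replace each $Q_L$ by
$(1-\theta)Q_L+\theta(P\times\mathrm{Unif})$, and mix its witness with
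$P^L\times\mathrm{Unif}$ in the same proportions. By convexity, all
constraints now hold with $(1-\theta)R$ in place of $R$. The channel
$\sum_Lw_LQ_L(y\mid x)$ is within $\theta$ of $W$ in every entry.

For each $L$ we construct a defense, called a \emph{branch}, with
$\E\Ps\le1/L+o(1)$ and
\begin{equation}\label{eq:branch}
  \max_{i,y}\bigl|\Pr[Y_i=y\mid\bD,Z]-Q_L(y\mid X_{Z,i})\bigr|\to0
  \quad\text{in probability}.
\end{equation}
The first two constructions are seeded, and they are the only ones needed for
$\Vs$.

\subsection{Chance matches: $L=\infty$}

The silos apply $Q_\infty(y\mid x)$ independently. If $R=0$, the output is
independent of $Z$ and $\Ps=1/n$. Otherwise choose $R'$ with
$I(Q_\infty)<R'<R$, and let $\nu$ be the output marginal of $Q_\infty$. Pairs
$(z,\by)$ with $\Pr[\by\mid\bD,z]\le e^{kR'}\nu^k(\by)$ contribute at most
$e^{kR'}/n$ to $\Ps$. By the law of large numbers,
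\[
  \E\Ps\le\frac{e^{kR'}}n
   +\Pr\Bigl[\sum_i\ln\frac{Q_\infty(Y_i\mid X_{Z,i})}{\nu(Y_i)}>kR'\Bigr]\to0.
\]

\subsection{Random decoys: $Q_L\in K_L(0)$}

This case includes $L=1$, and every finite $L$ when $R=0$. Draw $L-1$ uniform
decoys from the seed. Each silo applies the conditional law of $Y$ given
$X_1,\dots,X_L$ under the witness. This kernel is symmetric, so
$\Ps\le1/L+L/(2n)$ as in Proposition~\ref{prop:decoy}. Since $\ln k=o(n)$,
Hoeffding's inequality shows that the empirical laws of all columns are
simultaneously within $o(1)$ of $P$ with probability $1-o(1)$. This
gives~\eqref{eq:branch}.

\subsection{Similar decoys: $2\le L<\infty$ and $R>0$}

Here $k=O(\log n)$. Let $\Psi$ be the witness, let $\Psi_a$ be the law of
$(X_1,\dots,X_a)$ under it, and put
\[
  \mathcal D_a=\dkl(\Psi_a\|P^a)=aH(P)-H(\Psi_a).
\]
By exchangeability, $H(X_{a+1}\mid X_1,\dots,X_a)$ is nonincreasing in $a$.
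So $\mathcal D_a$ is convex in $a$. Since $\mathcal D_1=0$,
\begin{equation}\label{eq:subsets}
  \mathcal D_a\le\frac{a-1}{L-1}\mathcal D_L\le(a-1)(1-\theta)R.
\end{equation}

\textbf{Weights.}
For a set $A$ of at most $L$ persons, let
\[
  \Lambda_A=\prod_{i=1}^k
    \frac{\Psi_{|A|}\bigl((X_{j,i})_{j\in A}\bigr)}{\prod_{j\in A}P(X_{j,i})}.
\]
Call an $L$-set $B$ \emph{admissible} if
$\Lambda_A\le n^{(|A|-1)(1-\theta/2)}$ for all $A\subseteq B$ with $|A|\ge2$.
Let $\mathrm{wt}(B)$ be $\Lambda_B$ if $B$ is admissible and $0$ otherwise.
With $N=\binom{n-1}{L-1}$, define
\[
  d(z)=\frac1N\sum_{B\ni z}\mathrm{wt}(B),\qquad
  F_{i,y}(z)=\frac1N\sum_{B\ni z}\mathrm{wt}(B)\,
             \Psi\bigl(y\mid(X_{j,i})_{j\in B}\bigr).
\]

\textbf{Mean.}
Weighting by $\Lambda_B$ turns the law of the rows in $B$ into $\Psi_L^k$,
and leaves the law of row $z$ unchanged. Let $\beta_z$ be the probability
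under $\Psi_L^k$, given row $z$, that $B$ is not admissible. Then
\[
  \bigl|\E[F_{i,y}(z)\mid\text{row }z]-Q_L(y\mid X_{z,i})\bigr|\le\beta_z
  \qquad\text{for all }i,y.
\]
Under $\Psi_L^k$ we have $k^{-1}\ln\Lambda_A\to\mathcal D_{|A|}$ in
probability. So~\eqref{eq:subsets} gives $\E\beta_z\to0$.

\textbf{Variance.}
Condition on row $z$. Terms with $B\cap B'=\{z\}$ are independent. Suppose
instead that $B\cap B'=A$ with $|A|=a\ge2$. Given the rows in $A$, the two
weights are independent, and each has mean at most
$\Lambda_A\one\{\Lambda_A\le n^{(a-1)(1-\theta/2)}\}$. Since
$\E[\Lambda_A\mid\text{row }z]=1$,
\[
  \E[\mathrm{wt}(B)\,\mathrm{wt}(B')\mid\text{row }z]\le n^{(a-1)(1-\theta/2)}.
\]
Such pairs form a fraction $O(n^{-(a-1)})$ of all pairs. Hence
$\operatorname{Var}(F_{i,y}(z)\mid\text{row }z)=O(n^{-\theta/2})$.
Chebyshev's inequality and a union bound over the $O(\log n)$ pairs $(i,y)$
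give
\[
  \max_{i,y}\bigl|F_{i,y}(Z)-Q_L(y\mid X_{Z,i})\bigr|\to0,\qquad
  d(Z)=\sum_yF_{1,y}(Z)\to1,
\]
both in probability.

\textbf{The branch.}
Choose $\zeta_n\to0$ with $\Pr[d(Z)<1-\zeta_n]\to0$. If $d(Z)<1-\zeta_n$,
output a fixed string. Otherwise select $B\ni Z$ with probability
$\mathrm{wt}(B)/(Nd(Z))$, and draw the $Y_i$ independently from
$\Psi(\cdot\mid(X_{j,i})_{j\in B})$. The marginals are then
$F_{i,y}(Z)/d(Z)$, which proves~\eqref{eq:branch}.

Tell the adversary which case occurred and which set $B$ was chosen. The
reports then carry no further information about $Z$. Since
$\E\,\mathrm{wt}(B)\le1$,
\[
  \E\Ps\le\frac1n+\frac1n\sum_B\frac{\E\,\mathrm{wt}(B)}{N(1-\zeta_n)}
       \le\frac1n+\frac{1}{L(1-\zeta_n)}.
\]

\subsection{Restoring the marginals exactly}

Let all silos run branch $L$ together with probability $w_L$. Revealing the
branch can only help the adversary, so this mixture has
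$\E\Ps\le\sum_Lw_L/L+o(1)$. Let $M_i$ be the law of its $i$th report given
$(\bD,Z)$. By~\eqref{eq:branch} and the choice of $\theta$, with probability
$1-o(1)$ we have $M_i\le(1+\eta)W(\cdot\mid X_{Z,i})$ for all $i$. On that
event each
\[
  M_i'=\frac{W(\cdot\mid X_{Z,i})-(1-\eta)M_i}{\eta}
\]
is a probability vector.

The final defense tosses one shared coin. With probability $1-\eta$ the silos
publish the mixture's reports, and with probability $\eta$ silo $i$ samples
from $M_i'$. A silo for which $M_i'$ has a negative entry ignores the coin
and samples from $W(\cdot\mid X_{Z,i})$.

This defense is faithful for every table and target. If the branches are
seeded, then $M_i$ depends only on $(D_i,Z)$, so the final defense is seeded
too. It agrees with the mixture except with probability $\eta+o(1)$.
Therefore
\[
  \E\Ps\le\sum_L\frac{w_L}L+\eta+o(1),
\]
and letting $\eta\downarrow0$ completes the proof. \qed

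\end{document}
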